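\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ln}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
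\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\aalg}{\hat{\bm{a}}^{\rm alg}}
\newcommand{\eopt}{\varepsilon_{\rm opt}}
\newcommand{\brep}{\beta_{\rm rep}}
\DeclareMathOperator{\diam}{diam}

\title{Joint State and Topology Estimation of Nonlinear Networks Beyond the Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

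\begin{abstract}
The Koopman-GKFA estimator of Peng, Zhu, Shen and Zhu couples a state
filter with an elastic-net regression for the edge weights of a
nonlinear network. Its known error bound needs a small-gain condition
and has a floor of first order in the noise level $\sigma$. We improve
both the condition and the bound for the same estimator, with
exponential windows and the usual penalty schedules. An energy
inequality for the constrained regression gives a weaker loop
condition, allows excitation to fail with small probability, and
yields a transient rate. For long windows and a fully measured state,
the new condition only asks for a Lipschitz contraction of the filter.
Under random node sensing it reaches a threshold that no estimator can
improve, even with known topology. Suppose in addition that the model
is smooth, the sensors are linear and deterministic, the noise is
Gaussian with known covariances, and the filter covariance is bounded.
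Then the noise floor of the topology error is $O(\sigma^2)$, and so is
that of the distance to the Bayes filter that knows the topology. This
order is attained by an example. We verify all hypotheses for fully
measured, weakly coupled, nonresonant Kuramoto networks with an exact
model. There, under drift $\nu\in[\sigma^4,\sigma]$, the suitably tuned
estimator tracks the topology at the minimax order
$\sigma^{2/3}\nu^{1/3}$.
\end{abstract}

%% ===============================================================
\section{Introduction}
\label{sec:intro}
%% ===============================================================

\IEEEPARstart{O}{scillator} arrays, vehicle platoons and regulatory
circuits are usually monitored through noisy sensors, and their
interaction weights are seldom known. A natural way to recover both the
\emph{states} and the \emph{topology} online is to alternate a filter
step with a regression step. Each step is cheap, but each is driven by
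the errors of the other.

For linear models this feedback is well understood. Extended least
squares converges under a positive-real
condition~\cite{ljung1977,solo1979,laiwei1986}, and adaptive Kalman
filters can be asymptotically efficient~\cite{kutoyants2023}. The
quadratic identities behind extended least squares also underlie regret
bounds for online regression~\cite{azoury2001,vovk2001}, including its
discounted form~\cite{jacobsen2024}.

For nonlinear models, moving horizon
estimators~\cite{schiller2023,muntwiler2023} and banks of
observers~\cite{meijer2021} have robust error guarantees under unknown
parameters. They solve nonlinear programs or sample the parameter set,
and they treat noise as a deterministic disturbance. Deconvolution and
instrumental variables can remove the bias caused by noisy
regressors~\cite{dedecker2014,kuang2025}, but these are identification
methods that do not run in a loop with a state filter. The small-noise
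accuracy of the extended Kalman filter (EKF) for a \emph{known}
diffusion model was studied by Picard~\cite{picard1991}; see
also~\cite{njiasse2025}.

The closest work is that of Peng, Zhu, Shen and Zhu~\cite{peng2026}.
Their main theorem bounds the ultimate errors of the Koopman-GKFA
estimator when
\begin{equation}
  \rho_{\rm cl}\triangleq\rho_x+\kappa_Uc_e<1,
  \label{eq:old}
\end{equation}
where $\rho_x$ is the contraction factor of the filter and $\kappa_U$,
$c_e$ are the gains between the two errors. We know of no stronger
guarantee for this loop. It leaves three difficulties open.
\begin{enumerate}[leftmargin=3em]
\item[\textbf{(D1)}] \textbf{Loop gain.} For a fully measured Kuramoto
network with scalar gain, \eqref{eq:old} reads
$\rho_x(1+\bar\chi)<1$. On a well-excited run, the leverage $\bar\chi$
is at least of order $\sqrt{\bar p}$, where $\bar p$ is the number of
candidate neighbours. In a large network the filter must then almost
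discard its prediction.
\item[\textbf{(D2)}] \textbf{Noise floor.} The bound contains a term of
order $\sigma$ that no amount of data removes. It does not show that
the estimator comes close to a filter that knows the topology.
\item[\textbf{(D3)}] \textbf{Excitation.} Excitation is required almost
surely. For fully measured Kuramoto networks with Gaussian noise, this
makes the topology bound no better than the error of the estimate zero
(Remark~\ref{rem:vacuous}).
\end{enumerate}

We address (D1)--(D3) without changing the estimator. Throughout, the
window is exponential and the $\ell_1$ weight obeys a monotonicity
condition. Both hold for the tuning used in the experiments
of~\cite{peng2026}.
\begin{itemize}
\item \textbf{Certification.} Theorem~\ref{thm:loop}
replaces~\eqref{eq:old} by a weaker condition $\rho_\star<1$, needs
excitation only in probability, and bounds the transient. In the
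example of (D1), the factor $1+\bar\chi$ is replaced by one that tends
to $1$ as the window grows. Under random node sensing the threshold is
optimal over the Lipschitz class (Corollary~\ref{cor:sensing}).
\item \textbf{Accuracy.} Theorem~\ref{thm:second} lowers the floor from
$\sigma$ to $\sigma^2$ for smooth models with linear sensors, known
Gaussian noise and a bounded filter covariance. When the other error
sources are $O(\sigma^2)$, the state mean-square error is
$1+O(\sigma^2)$ times the optimum for known topology.
\item \textbf{Sharpness.} The estimator can have a bias of order
$\sigma^2$, and no estimator tracks a drift $\nu\le\sigma$ at a better
order than $\sigma^{2/3}\nu^{1/3}$ (Proposition~\ref{prop:lower}).
\item \textbf{Verification.} For fully measured, weakly coupled,
nonresonant Kuramoto networks with an exact model, we prove the
excitation and loop conditions for the covariance-based gain
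(Theorem~\ref{thm:kuramoto}).
\end{itemize}
Two ideas are borrowed. The energy argument descends from the analysis
of extended least squares and online regression cited above. Comparing
an EKF with the optimal filter by integration by parts follows the
small-noise literature, in particular~\cite{picard1991}. The work here
is to carry both through a nonlinear loop with constraints, an $\ell_1$
penalty, forgetting and drift, in which the gain itself depends on the
estimated topology.

Section~\ref{sec:prelim} collects facts on exponential windows, and
Section~\ref{sec:problem} describes the model and the estimator.
Section~\ref{sec:theory} states the general results,
Section~\ref{sec:kuramoto} applies them to Kuramoto networks, and
Section~\ref{sec:conclusion} concludes. The appendices contain the
proofs.

\textbf{Notation}. We write $\norm{\cdot}$ for the Euclidean and
spectral norms, $\norm{\bc}_{\bG}^2=\bc^\top\bG\bc$, and
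$\norm{X}_{L^r}=(\E\norm{X}^r)^{1/r}$. The order $\succeq$ is that of
symmetric matrices. The constant $C$ may change from line to line.

%% ===============================================================
\section{Preliminaries}
\label{sec:prelim}
%% ===============================================================

Fix a forgetting factor $\gamma\in(0,1]$ and a starting time $k_0\ge1$.
Define
\[
  \Omega_k\triangleq\sum_{t=1}^k\gamma^{k-t},\qquad
  \omega_{k,t}\triangleq\frac{\gamma^{k-t}}{\Omega_k},\qquad
  \varpi_k\triangleq\frac{\gamma^{k-k_0}\Omega_{k_0}}{\Omega_k},\qquad
  [u]_k\triangleq\Bigl(\sum_{t=k_0+1}^k\omega_{k,t}u_t^2\Bigr)^{1/2}.
\]
For $k\ge k_0$, $\varpi_k$ is the weight left on the times $t\le k_0$.
It is at most $\gamma^{k-k_0}$, and it equals $k_0/k$ if $\gamma=1$. The
window average $[\cdot]_k$ is a seminorm with $[1]_k\le1$ and
$[u]_{k_0}=0$. We write $u_{\cdot-1}$ for the delayed sequence.

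\begin{lemma}[Window averages]
\label{lem:window}
For $k>k_0$ and $0<\alpha\le1/4$,
\[
  \varpi_{k-1}\le(1+\gamma^{-1})\varpi_k,\qquad
  [\varpi^\alpha]_k\le\frac{\varpi_k^\alpha}{\sqrt{1-2\alpha}},\qquad
  [u_{\cdot-1}]_k\le[u]_{k-1}+\varpi_{k-1}^{1/2}|u_{k_0}|.
\]
If $\gamma<1$, then also
$\sum_{t\le k}\omega_{k,t}(k-t+1)^2\le(1+\gamma)/(1-\gamma)^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

%% ===============================================================
\section{Problem Formulation}
\label{sec:problem}
%% ===============================================================

\subsection{Network and Lifted Surrogate}

We use the model of~\cite{peng2026}. The stacked state
$x_k\in\mathbb{R}^{np}$ of $p$ nodes and its measurement satisfy
\begin{equation}
  x_{k+1}=F_k(x_k)+w_k,\qquad z_k=\bH_k\bPhi(x_k)+v_k,
  \label{eq:model}
\end{equation}
where block $i$ of $F_k(x)$ is
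$f_i(x_i)+\sum_{j\in\calI_i}a_{ij,k}\,g(x_i,x_j)$. Here $\calI_i$ is
the set of candidate neighbours of node $i$, and
$\bar p\triangleq\max_i|\calI_i|$. The unknown weights form a
deterministic vector $\ba_k$ in a known closed box $\calA$. The lifting
$\bPhi$ contains the state: $\bPi\bPhi(x)=x$ for a coordinate
projection $\bPi$.

The noises are centered. The variables $x_0$, $w_k$, $v_k$ and the
sensing schedule $\{\bH_k\}$ are mutually independent. Unmeasured nodes
correspond to zero rows of $\bH_k$. Let $\calZ_k$ be generated by
$(z_t,\bH_t)_{t\le k}$, and let $\calF_k\supseteq\calZ_k$ be generated
by $x_0$, $(w_t)_{t<k}$ and $(v_t,\bH_t)_{t\le k}$.

A surrogate that is affine in the weights has been learned offline:
\[
  \calM(x;\bc)\triangleq\bL\bPhi(x)+\bU(x)\bc,\qquad
  \ff\triangleq\bPi\calM,\qquad \norm{\bU(x)}\le b_U.
\]
Its residual $\bzeta_k\triangleq\bPhi(x_{k+1})-\calM(x_k;\ba_k)$
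contains model mismatch and process noise. We assume $\bzeta_k\in L^2$
and put $\bar\bzeta_k\triangleq\E[\bzeta_k\mid\calF_k]$.

\subsection{The Koopman-GKFA Estimator}

From a deterministic initialization, the filter computes
\begin{equation}
  \hat x_k=\bT_k\,\calM(\hat x_{k-1};\aalg_{k-1})+\bPi\bK_kz_k,\qquad
  \bT_k\triangleq\bPi(\bI-\bK_k\bH_k),
  \label{eq:filter}
\end{equation}
with a gain $\bK_k$ determined by $\calZ_{k-1}$ and $\bH_k$. The
regression data are $\by_t\triangleq z_t-\bH_t\bL\bPhi(\hat x_{t-1})$
and $\bD_t\triangleq\bH_t\bU(\hat x_{t-1})$. Let $\hat\ba_k$ be a
$\calZ_k$-measurable minimizer over $\calA$ of
\begin{equation}
  J_k(\bc)\triangleq\frac12\sum_{t=1}^k\omega_{k,t}\norm{\by_t-\bD_t\bc}^2
  +\frac{\mu_0}{2}\norm{\bc}^2+\lambda_k\norm{\bc}_1,
  \label{eq:reg}
\end{equation}
where $\lambda_k,\mu_0\ge0$ and $\lambda_k+\mu_0>0$. The solver returns
a $\calZ_k$-measurable $\aalg_k\in\calA$ with
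$\norm{\aalg_k-\hat\ba_k}\le\eopt$ for $k\ge k_0$. The Hessian of the
smooth part of $J_k$ is
$\bG_k\triangleq\sum_{t\le k}\omega_{k,t}\bD_t^\top\bD_t+\mu_0\bI$. We
study the errors
\[
  \be_k\triangleq x_k-\hat x_k,\qquad
  \bDelta_k\triangleq\hat\ba_k-\ba_k,\qquad
  X_k\triangleq\Ln{\be_k},\qquad
  Y_k\triangleq\bigl(\E\norm{\bDelta_k}_{\bG_k}^2\bigr)^{1/2}.
\]

%% ===============================================================
\section{Theoretical Analysis}
\label{sec:theory}
%% ===============================================================

We first bound the regression in isolation and then close the loop.
Applying the same loop argument a second time, to the part of the error
that is not linear in the noise, gives the second-order bound.

\subsection{Standing Assumptions}

Write $|u|_t\triangleq(\E[\norm{u}^2\mid\calF_{t-1}])^{1/2}$. In (C4)
below this only averages over the choice of sensors at time $t$. For a
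deterministic schedule it is the Euclidean norm.

\begin{assumption}[Closed-loop conditions]
\label{ass:loop}
\leavevmode
\begin{enumerate}[leftmargin=3em]
\item[(C1)] \textit{Topology:} $\norm{\ba_k}\le\bar a$, $\ba_k$ has at
most $s$ nonzero entries, and $\norm{\ba_{k+1}-\ba_k}\le\nu$. Either
$\gamma<1$ or $\nu=0$; in the latter case $\nu/(1-\gamma)$ means zero.
\item[(C2)] \textit{Penalty:} $\lambda_k$ is nonincreasing, with limit
$\bar\lambda$, and $\Omega_k\lambda_k$ is nondecreasing.
\item[(C3)] \textit{Excitation in probability:} $\norm{\bD_t}\le b$,
and $\prob(\bG_k\not\succeq\mu\bI)\le\delta$ for each $k\ge k_0$, where
$0<\mu\le b^2$. The box $\calA$ is bounded if $\delta>0$.
\item[(C4)] \textit{Filter gains:} $\norm{\bT_t}\le\kappa_K$. For all
$\calF_{t-1}$-measurable $x$ and $\bc$, the vectors
$\bn=\calM(x;\ba_{t-1})-\calM(\hat x_{t-1};\ba_{t-1})$ and
$\bm u=\bn-\bU(\hat x_{t-1})\bc$ satisfy
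\begin{align}
  |\bH_t\bn|_t&\le c_e\norm{x-\hat x_{t-1}}, && t\ge1,
  \label{eq:C4a}\\
  |\bT_t\bm u|_t&\le\rho_0\norm{x-\hat x_{t-1}}+\kappa_1|\bH_t\bm u|_t
  +\kappa_2\norm{\bc}_{\bG_{t-1}}, && t>k_0.
  \label{eq:C4b}
\end{align}
\item[(C5)] \textit{Moments:} $X_t<\infty$ for $t\le k_0$, and the
following constants are finite:
\begin{gather*}
  \brep\triangleq\sup_t\Ln{\bH_t\bar\bzeta_{t-1}},\qquad
  \sigma_\varepsilon\triangleq\sup_t\Ln{\bH_t(\bzeta_{t-1}-\bar\bzeta_{t-1})+v_t},\\
  f_x\triangleq\sup_t\Ln{\bT_t\bzeta_{t-1}-\bPi\bK_tv_t}+\kappa_Kb_U\eopt .
\end{gather*}
\end{enumerate}
\end{assumption}

\begin{remark}[Meaning of the conditions]
(a) Condition (C2) covers a constant $\lambda_k$ and the schedule
$\lambda_k\propto(\sum_t\omega_{k,t}^2)^{1/2}$ of~\cite{peng2026}.
(b) If $\mu_0>0$, the excitation condition holds with $\mu=\mu_0$ and
$\delta=0$, whatever the data.
(c) The new ingredient is the $\kappa_1$ term. For any bounded matrices
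$\mathbf M_t$, the splitting
$\bT_t=(\bT_t-\mathbf M_t\bH_t)+\mathbf M_t\bH_t$ gives~\eqref{eq:C4b}.
Here $\rho_0$ bounds the Lipschitz constant of
$(\bT_t-\mathbf M_t\bH_t)\calM(\cdot;\ba_{t-1})$, $\kappa_1$ bounds
$\norm{\mathbf M_t}$, and $\kappa_2$ bounds
$\norm{(\bT_t-\mathbf M_t\bH_t)\bU(\hat x_{t-1})\bG_{t-1}^{-1/2}}$.
Thus the leverage need only be paid on the part of the coupling that
the sensors do not see. The analysis of~\cite{peng2026} corresponds to
$\mathbf M_t=\mathbf O$.
\end{remark}

We use the constants
\begin{equation}
\begin{gathered}
  h\triangleq\frac{b^2}{\mu\gamma\Omega_{k_0}},\qquad
  \eta\triangleq b\diam(\calA)\sqrt\delta,\qquad
  \beta\triangleq\frac{\lambda_{k_0}\sqrt s+\mu_0\bar a}{\sqrt\mu},\qquad
  d_\nu\triangleq\frac{b\nu\sqrt{1+\gamma}}{1-\gamma},\\
  \varsigma\triangleq(h\sigma_\varepsilon^2+2\eta\sigma_\varepsilon+\eta^2)^{1/2},\qquad
  f_0\triangleq d_\nu+2\beta+2\varsigma,\qquad
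  f_y\triangleq f_0+2\brep,
\end{gathered}
\label{eq:consts}
\end{equation}
with $\eta=0$ if $\delta=0$. The time $k_0$ can always be increased.
Hence, in ultimate bounds, $\lambda_{k_0}$ may be replaced by
$\bar\lambda$, and $h$ by its limit $b^2(1-\gamma)/(\mu\gamma)$, which
vanishes for $\gamma=1$.

\subsection{Topology and Prediction Errors Under Estimated States}

The next result says that a systematic error in the regression data
reaches the \emph{next} prediction with average gain at most
$\sqrt{1+h}$. The systematic error may depend on the past estimates in
any way.

\begin{theorem}[Gain of the regression]
\label{thm:reg}
Let (C1)--(C3) hold and let all $\by_t$ be in $L^2$. Suppose that, for
$t>k_0$,
\begin{equation}
  \by_t-\bD_t\ba_{t-1}=\bm m_t+\beps_t,\qquad
  \E[\bD_t^\top\beps_t\mid\calZ_{t-1}]=\mathbf0,\qquad
  \Ln{\beps_t}\le\sigma_\varepsilon .
  \label{eq:split}
\end{equation}
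Put $M_t\triangleq\Ln{\bm m_t}$,
$I_t\triangleq\Ln{\bm m_t-\bD_t\bDelta_{t-1}}$ and
$C_0^2\triangleq2\sup_{\norm{\bc}\le\bar a}\E J_{k_0}(\bc)$. Let
$0<\alpha\le1/4$ and $\bar M,E\ge0$. If
$[M]_k\le\bar M+E\varpi_k^\alpha$ for $k_0\le k\le k_1$, then for the
same $k$,
\begin{equation}
  \max\Bigl\{Y_k,\frac{[I]_k}{\sqrt{1+h}}\Bigr\}
  \le\bar M+f_0+(E+C_0)\varpi_k^\alpha .
  \label{eq:reggain}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsection{Closed-Loop Joint Error Bound}

\begin{theorem}[Closed-loop error under a weaker loop condition]
\label{thm:loop}
Let Assumption~\ref{ass:loop} hold, put
$\kappa_\star\triangleq\kappa_1\sqrt{1+h}+\kappa_2$, and suppose that
\begin{equation}
  \rho_\star\triangleq\rho_0+\kappa_\star c_e<1 .
  \label{eq:new}
\end{equation}
Define
\begin{equation}
  Z^\star\triangleq\frac{f_x+\kappa_\star f_y}{1-\rho_\star},\qquad
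  Y^\star\triangleq\frac{c_ef_x+(1-\rho_0)f_y}{1-\rho_\star},\qquad
  X^\star\triangleq\frac{f_x+\kappa_1f_y+(\kappa_1b/\sqrt\mu+\kappa_2)Y^\star}
  {1-\rho_0-\kappa_1c_e}.
  \label{eq:stars}
\end{equation}
There are $C<\infty$ and $\alpha>0$, with $\alpha$ depending only on
$\rho_\star$ and $\gamma$, such that for all $k\ge k_0$,
\begin{equation}
  [X]_k\le Z^\star+C\varpi_k^\alpha,\qquad
  Y_k\le Y^\star+C\varpi_k^\alpha,\qquad
  X_k\le X^\star+C\varpi_k^\alpha .
  \label{eq:bounds}
\end{equation}
Moreover, $\Ln{\aalg_k-\ba_k}\le(Y_k+\eta)/\sqrt\mu+\eopt$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

\begin{remark}[Relation to the small-gain theorem]
The hypotheses of~\cite{peng2026} give (C4) with
$(\rho_0,\kappa_1,\kappa_2)=(\rho_x,0,\kappa_U)$, and $\delta=0$. For
this choice $\rho_\star=\rho_{\rm cl}$ and $X^\star=Z^\star$,
and~\eqref{eq:stars} has the form of their ultimate bound. Our $f_x$ is
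no larger than theirs. If $\gamma\ge1/2$ and $b$ is their regressor
bound, our $f_y$ is at most four times theirs as $k_0\to\infty$. The
transient estimate, exponential for $\gamma<1$ and polynomial for
$\gamma=1$, has no counterpart in~\cite{peng2026}.
\end{remark}

\subsection{Full and Randomly Intermittent Sensing}

\begin{corollary}[State sensors]
\label{cor:sensing}
Let every $\ff(\cdot;\ba_k)$ be $L_f$-Lipschitz.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Full sensing)} If $\bH_t=\bPi$ and
$\norm{\bT_t}\le\kappa_K$, then (C4) holds with
\[
  \rho_\star=\kappa_KL_f\sqrt{1+h}.
\]
\item \emph{(Random sensing)} Let $\bH_t=\bC_t\bPi$, where $\bC_t$
projects onto the measured nodes. Suppose that, given $\calF_{t-1}$,
each node is measured with probability $\vartheta>0$. If
$\bPi\bK_t=k_g\bC_t$ with $k_g\in(0,1]$, then (C4) holds with
\[
  \rho_\star=L_f\sqrt{\bigl(1-\vartheta k_g(2-k_g)\bigr)(1+h)}.
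\]
For $k_g=1$, $\gamma=1$ and large $k_0$, condition~\eqref{eq:new}
becomes $(1-\vartheta)L_f^2<1$.
\item \emph{(Sharpness)} If $(1-\vartheta)L_f^2\ge1$, there is a
network with these constants for which every estimator has
$X_k\to\infty$, even if it knows the topology.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

Part (iii) is the classical obstruction for filtering with intermittent
observations~\cite{sinopoli2004}. Part (ii) shows that an unknown static
topology does not move this threshold. No independence across nodes is
needed, so one node per step may be sampled.

\begin{remark}[Size of the improvement]
Consider scalar nodes with full sensing, and let
$\bar\chi\triangleq\sup_{t>k_0}\norm{\bD_t\bG_{t-1}^{-1/2}}$. The matrix
$\bG_t$ is block diagonal over the nodes. For a block $\bG_{i,t}$ of
size $\bar p$, concavity of $\log\det$ gives, on any run with
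$\bG_t\succeq\mu\bI$ for $t\ge k_0$,
\[
  \log\det\bG_{i,t}-\log\det\bG_{i,t-1}
  \le\Omega_t^{-1}\bigl(\bar\chi^2+\bar p\mu_0/\mu-\bar p\bigr).
\]
Since $\sum_t\Omega_t^{-1}=\infty$, this forces
$\bar\chi^2\ge\bar p(1-\mu_0/\mu)$. If $\mu_0\le\mu/2$, the condition
in (D1) therefore requires $\rho_x<(1+\sqrt{\bar p/2})^{-1}$. In that
example $\kappa_KL_f\le\rho_x$, so for $\gamma=1$
Corollary~\ref{cor:sensing}(i) requires only $\rho_x<1$.
\end{remark}

\begin{remark}[Deterministic schedules]
For round-robin sensing, some further condition is unavoidable. Take the
noise-free system $\theta_{2,t}=\psi+\pi t$,
$\theta_{1,t+1}=\theta_{1,t}+a\sin(\theta_{2,t}-\theta_{1,t})$, with
$\theta_{1,0}=0$ and $\psi\in(\pi/2,\pi)$. Measure node 1 at even times
and node 2 at odd times. With known $a$, the unit-gain filter is exact
after finitely many steps. However, both $a=0$ and
$a=(2\psi-\pi)/\sin\psi$ give $\theta_{1,2t}=0$ and a regressor of
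constant modulus $\sin\psi$. No estimator can distinguish them.
\end{remark}

\subsection{Second-Order Accuracy}

Theorem~\ref{thm:loop} still charges the whole state error to the
regression. With the covariance-based gain, most of this error is
uncorrelated with the data and causes no bias.

\begin{assumption}[Smooth Gaussian model]
\label{ass:gauss}
For some $B\ge1$ and $\sigma\in(0,1]$, the following hold.
\begin{enumerate}[leftmargin=3em]
\item[(G1)] \textit{Sensors and noise:} $\bH_t=\bC_t\bPi$ with
deterministic $\bC_t$ and $\norm{\bC_t}\le B$. Further,
$w_t\sim\mathcal N(\mathbf0,\sigma^2\bQ)$ and
$v_t\sim\mathcal N(\mathbf0,\sigma^2\bR_t)$, where $\bQ$ and $\bR_t$
have eigenvalues in $[1/B,B]$.
\item[(G2)] \textit{Gain:} $\bK_t^x\triangleq\bPi\bK_t$ is the EKF gain.
With $\bJ_t\triangleq\partial_x\ff(\hat x_t;\aalg_t)$,
$\bT_t^x\triangleq\bI-\bK_t^x\bC_t$ and $\bP_0\succeq\mathbf O$,
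\[
  \bP_t^-=\bJ_{t-1}\bP_{t-1}\bJ_{t-1}^\top+\bQ,\qquad
  \bK_t^x=\bP_t^-\bC_t^\top(\bC_t\bP_t^-\bC_t^\top+\bR_t)^{-1},\qquad
  \bP_t=\bT_t^x\bP_t^- .
\]
Moreover, $\bP_t\preceq B\bI$ for $t\ge k_0$.
\item[(G3)] \textit{Smoothness:} On $\mathbb R^{np}\times\calA$,
$\partial_x\ff$ has norm at most $B$ and is $B$-Lipschitz in each
argument. Each $F_t$ is $C^1$ with bounded derivative, and
\[
  \Ln{F_t(x_t)-\ff(x_t;\ba_t)}
  +\Ln{\partial F_t(x_t)-\partial_x\ff(x_t;\ba_t)}\le\varepsilon_1 .
\]
\end{enumerate}
\end{assumption}

For linear sensors, (G2) is the recursion implemented
in~\cite{peng2026}, run with the true covariances and normalized by
$\sigma^2$. Under full sensing $\bP_t\preceq\bR_t$, so the bound on
$\bP_t$ is automatic. Let $\bar x_k\triangleq\E[x_k\mid\calZ_k]$ be the
Bayes filter, which uses the true dynamics and the true topology.

\begin{theorem}[Second-order noise floor]
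\label{thm:second}
Let Assumptions~\ref{ass:loop} and~\ref{ass:gauss} and
condition~\eqref{eq:new} hold, and put
\[
  \epsilon\triangleq\sigma\sqrt h+d_\nu+\beta+\sqrt{\sigma\eta}+\eta
  +\varepsilon_1+\eopt .
\]
Then
\begin{align}
  \limsup_{k\to\infty}\bigl(\Ln{\aalg_k-\ba_k}+\Ln{\hat x_k-\bar x_k}\bigr)
  &\le C(\sigma^2+\epsilon),
  \label{eq:second}\\
  \limsup_{k\to\infty}\frac{\E\norm{x_k-\hat x_k}^2}{\E\norm{x_k-\bar x_k}^2}
  &\le1+C(\sigma+\epsilon/\sigma)^2 .
  \label{eq:ratio}
\end{align}
The constant $C$ depends only on $np$ and on upper bounds for $B$, $b$,
$b_U$, $1/\mu$, $c_e$, $\kappa_K$, $\kappa_\star$ and
$1/(1-\rho_\star)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

The result is global, since the initial errors need not be small. The
topology bound of~\cite{peng2026} has $\sigma$ where~\eqref{eq:second}
has $\sigma^2$.

\subsection{Lower Bounds}

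\begin{proposition}[Sharpness of the orders]
\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Noise floor)} There is a two-node network that satisfies
the hypotheses of Theorem~\ref{thm:second} uniformly in $\sigma$, with
$\epsilon\to0$ as $k_0\to\infty$, for which the weight error converges
almost surely to $-\sigma^2/12+O(\sigma^4)$.
\item \emph{(Tracking)} Let (G1) hold, let $F_k=\ff(\cdot;\ba_k)$, and
let $\calA$ be bounded with nonempty interior. There is $c>0$,
depending only on $B$, $b_U$ and $\calA$, with the following property.
For $0<\nu\le\sigma\le1$ and every estimator $\tilde\ba_k$, even one
that sees the states, some sequence in $\calA$ with drift at most $\nu$
gives
\[
  \limsup_{k\to\infty}\Ln{\tilde\ba_k-\ba_k}\ge c\,\sigma^{2/3}\nu^{1/3}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

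%% ===============================================================
\section{Application to Kuramoto Networks}
\label{sec:kuramoto}
%% ===============================================================

Consider the benchmark model of~\cite{peng2026}, with unwrapped phases
and the time step absorbed into $\varphi_i$ and $K$:
\begin{equation}
  x_{i,k+1}=x_{i,k}+\varphi_i+K\sum_{j\in\calI_i}a_{ij,k}\sin(x_{j,k}-x_{i,k})+w_{i,k},
  \qquad z_k=x_k+v_k .
  \label{eq:kuramoto}
\end{equation}
Let $w_k\sim\mathcal N(\mathbf0,q\sigma^2\bI)$,
$v_k\sim\mathcal N(\mathbf0,\sigma^2\bI)$ and $x_0\in L^2$. The
estimator uses the exact map $\ff$ and the gain of (G2). We call the
frequencies \emph{nonresonant} if, for each $i$, the $2|\calI_i|$
numbers $\pm(\varphi_j-\varphi_i)$, $j\in\calI_i$, are distinct modulo
$2\pi$. This holds for almost every $\varphi$.

\begin{theorem}[Kuramoto networks]
\label{thm:kuramoto}
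Fix nonresonant frequencies, a bounded box $\calA$ and $q>0$. There are
$K_0>0$ and $\gamma_0<1$ such that each $K\in(0,K_0]$ admits a constant
$C$ with the following property. For all $\sigma\in(0,1]$ and
$\gamma\in[\gamma_0,1]$, under (C1)--(C2),
\[
  \limsup_{k\to\infty}\bigl(\Ln{\aalg_k-\ba_k}+\Ln{\hat x_k-\bar x_k}\bigr)
  \le C\Bigl(\sigma^2+\sigma\sqrt{1-\gamma}+\frac{\nu}{1-\gamma}
  +\bar\lambda+\mu_0+\eopt\Bigr).
\]
If $\bar\lambda,\mu_0,\eopt\le\sigma^2$, this has two consequences.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\nu=0$ and $\gamma=1$, the ultimate topology error is
$O(\sigma^2)$, and the ratio in~\eqref{eq:ratio} is $1+O(\sigma^2)$.
\item For $\sigma^4\le\nu\le\sigma$ and
$1-\gamma=(1-\gamma_0)(\nu/\sigma)^{2/3}$, the ultimate topology error
is $O(\sigma^{2/3}\nu^{1/3})$. This matches
Proposition~\ref{prop:lower}(ii).
\end{enumerate}
\end{theorem}
\begin{proof}
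See Appendix~\ref{app:kuramoto}.
\end{proof}

In the range of part (ii), observing the states exactly would improve
the worst-case topology error by at most a constant factor.

\begin{remark}[Why excitation in probability is needed]
\label{rem:vacuous}
In~\eqref{eq:kuramoto} the gain is invertible and $v_t$ has full
support. So, with positive probability, the estimated phases are
arbitrarily close to one another at each of the times $1,\ldots,k-1$,
and $\bD_2,\ldots,\bD_k$ are arbitrarily small. An almost-sure bound
$\bG_k\succeq\mu\bI$ for all large $k$ therefore forces $\mu\le\mu_0$.
The Euclidean topology bound of~\cite{peng2026} is then at least
$\mu_0\bar a/\mu\ge\bar a$.
\end{remark}

%% ===============================================================
\section{Conclusion}
\label{sec:conclusion}
%% ===============================================================

Averaged over a long window, the topology regression hardly amplifies
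the errors that the sensors see. This gives a loop condition weaker
than the small-gain condition, and optimal under random node sensing.
In the smooth Gaussian case with linear sensors, the leading part of
the filter error causes no bias. The noise floor then drops to
$\sigma^2$, and the state estimate is Bayes optimal to leading order
when the other error sources are small enough.

The results have limits. They do not cover finite rectangular windows,
and they do not subsume the multi-step theorem of~\cite{peng2026} for
deterministic schedules. The constants in Theorems~\ref{thm:second}
and~\ref{thm:kuramoto} depend on the network, so optimality refers to
the orders in $\sigma$ and $\nu$. Finally, by
Proposition~\ref{prop:lower}(i), consistency at a fixed noise level
requires a different estimator in general.

\appendices

%% ===============================================================
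\section{Proofs of Lemma~\ref{lem:window} and Theorem~\ref{thm:reg}}
\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Since $\Omega_k=\gamma\Omega_{k-1}+1$, we have
$\varpi_{k-1}/\varpi_k=1+1/(\gamma\Omega_{k-1})\le1+\gamma^{-1}$. The
same recursion gives
$\omega_{k,t}=\varpi_k(\varpi_t^{-1}-\varpi_{t-1}^{-1})$. Hence
\[
  [\varpi^\alpha]_k^2\le\varpi_k\int_1^{1/\varpi_k}u^{-2\alpha}\,du
  \le\frac{\varpi_k^{2\alpha}}{1-2\alpha}.
\]
The third claim follows from $\omega_{k,t+1}\le\omega_{k-1,t}$ and
$\omega_{k,k_0+1}\le\varpi_{k-1}$. For the last, let
$\prob(N=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$. The sum equals
$\E[N^2\mid N\le k]\le\E N^2=(1+\gamma)/(1-\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\bm d$ be a difference of two $\calA$-valued random vectors.
Splitting according to whether $\bG_t\succeq\mu\bI$, we obtain from
(C3), for $t\ge k_0$,
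\begin{equation}
  \sqrt\mu\,\Ln{\bm d}\le(\E\norm{\bm d}_{\bG_t}^2)^{1/2}+\eta,\qquad
  \Ln{\bD_{t+1}\bm d}\le\frac{b}{\sqrt\mu}(\E\norm{\bm d}_{\bG_t}^2)^{1/2}+\eta .
  \label{eq:exc}
\end{equation}

\emph{Step 1 (energy identity).} For $\bc\in\calA$, let
$V_t(\bc)\triangleq2\Omega_t(J_t(\bc)-J_t(\hat\ba_t))$. The function
$J_t$ is a quadratic with Hessian $\bG_t$ plus a convex function, so
optimality over $\calA$ gives
\begin{equation}
  V_t(\bc)\ge\Omega_t\norm{\bc-\hat\ba_t}_{\bG_t}^2 .
  \label{eq:growth}
\end{equation}
In particular $Y_t^2\le2\E J_t(\ba_t)<\infty$, and $\hat\ba_t\in L^2$
for $t\ge k_0$ by~\eqref{eq:exc}. Put
$\lambda_t'\triangleq\Omega_t\lambda_t-\gamma\Omega_{t-1}\lambda_{t-1}$,
which lies in $[0,\lambda_t]$ by (C2), and
$\mathcal R_t(\bc)\triangleq\frac{\mu_0}{2}\norm{\bc}^2+\lambda_t'\norm{\bc}_1$.
Then
$\Omega_tJ_t(\bc)=\gamma\Omega_{t-1}J_{t-1}(\bc)+\frac12\norm{\by_t-\bD_t\bc}^2+\mathcal R_t(\bc)$,
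and therefore
\begin{equation}
  V_t(\bc)=\gamma V_{t-1}(\bc)+\norm{\by_t-\bD_t\bc}^2
  -\bigl\{\norm{\by_t-\bD_t\hat\ba_t}^2+\gamma V_{t-1}(\hat\ba_t)\bigr\}
  +2\bigl(\mathcal R_t(\bc)-\mathcal R_t(\hat\ba_t)\bigr).
  \label{eq:energy}
\end{equation}

\emph{Step 2 (dissipation).} Fix $k_0<t\le k$. Let $W_t$ be the
expectation of the term in braces, and let
$N_t\triangleq\Ln{\by_t-\bD_t\hat\ba_{t-1}}$. Apply~\eqref{eq:exc} to
$\bm d=\hat\ba_t-\hat\ba_{t-1}$, and then~\eqref{eq:growth} and the
Cauchy--Schwarz inequality:
\[
  N_t\le\Ln{\by_t-\bD_t\hat\ba_t}
  +\sqrt h\,\bigl(\gamma\E V_{t-1}(\hat\ba_t)\bigr)^{1/2}+\eta
  \le\sqrt{(1+h)W_t}+\eta .
\]
Thus $(1+h)W_t\ge N_t^2-2\eta N_t$. Also
$N_t\le I_t+\sigma_\varepsilon$ by~\eqref{eq:split}. With
$\kappa\triangleq h\sigma_\varepsilon+\eta$, it follows that
\begin{equation}
  N_t^2-W_t-I_t^2
  \le\frac{h(I_t+\sigma_\varepsilon)^2+2\eta(I_t+\sigma_\varepsilon)}{1+h}-I_t^2
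  \le\varsigma^2-\frac{(I_t-\kappa)^2}{1+h}.
  \label{eq:diss}
\end{equation}
The last step completes the square and uses
$\kappa^2+h\sigma_\varepsilon^2+2\eta\sigma_\varepsilon\le(1+h)\varsigma^2$.
This inequality also gives $\kappa\le\sqrt{1+h}\,\varsigma$.

The residuals at $\ba_k$ and at $\hat\ba_{t-1}$ differ by
$\bD_t(\hat\ba_{t-1}-\ba_k)$, which is orthogonal to $\beps_t$ in $L^2$
by~\eqref{eq:split}. Hence the noise cancels:
\begin{equation}
  \E\norm{\by_t-\bD_t\ba_k}^2-N_t^2
  =\E\norm{\bm m_t+\bD_t(\ba_{t-1}-\ba_k)}^2-I_t^2
  \le\bigl(M_t+b\nu(k-t+1)\bigr)^2-I_t^2 .
  \label{eq:cancel}
\end{equation}
Finally, $\mathcal R_t$ has a subgradient at $\ba_k$ of norm at most
$\mu_0\bar a+\lambda_{k_0}\sqrt s=\beta\sqrt\mu$. By~\eqref{eq:exc} and
$\sqrt\mu\le b$,
\begin{equation}
  \E\bigl[\mathcal R_t(\ba_k)-\mathcal R_t(\hat\ba_t)\bigr]
  \le\beta\bigl(Y_t+\eta+b\nu(k-t)\bigr).
  \label{eq:pen}
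\end{equation}

\emph{Step 3 (summation).} Take expectations in~\eqref{eq:energy} with
$\bc=\ba_k$, multiply by $\omega_{k,t}$, and sum over $k_0<t\le k$. The
terms $V_t(\ba_k)$ telescope. By \eqref{eq:growth},
\eqref{eq:diss}--\eqref{eq:pen} and Lemma~\ref{lem:window},
\begin{equation}
  \Theta_k^2\triangleq Y_k^2+\frac{[I-\kappa]_k^2}{1+h}
  \le C_0^2\varpi_k+([M]_k+d_\nu)^2+\varsigma^2+2\beta\bigl([Y]_k+\eta+d_\nu\bigr).
  \label{eq:theta}
\end{equation}
This also holds at $k=k_0$.

\emph{Step 4 (absorbing the penalty).} Put
$P\triangleq\bar M+d_\nu+\varsigma\ge\eta+d_\nu$ and
$E_1\triangleq E+C_0$. Let $E_Y\ge0$ be the least number with
$Y_k\le P+2\beta+E_Y\varpi_k^\alpha$ for $k_0\le k\le k_1$. By
Lemma~\ref{lem:window}, $[Y]_k\le P+2\beta+\sqrt2E_Y\varpi_k^\alpha$.
With $E_2\triangleq\max\{E_1,E_Y/\sqrt2\}$, \eqref{eq:theta} gives
\[
  \Theta_k^2\le(P+E_1\varpi_k^\alpha)^2+4\beta P+4\beta^2
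  +2\sqrt2\,\beta E_Y\varpi_k^\alpha
  \le(P+2\beta+E_2\varpi_k^\alpha)^2 .
\]
Since $Y_k\le\Theta_k$, minimality gives $E_Y\le E_2$, which forces
$E_2=E_1$. Now~\eqref{eq:reggain} follows from $Y_k\le\Theta_k$ and
$[I]_k\le\sqrt{1+h}\,\Theta_k+\kappa\le\sqrt{1+h}\,(\Theta_k+\varsigma)$.
\end{proof}

%% ===============================================================
\section{Proofs of Theorem~\ref{thm:loop} and Corollary~\ref{cor:sensing}}
\label{app:loop}

The next lemma is used here and again in Appendix~\ref{app:second}.

\begin{lemma}[Comparison]
\label{lem:comp}
Let (C1)--(C3), \eqref{eq:split} and~\eqref{eq:new} hold, with all
$\by_t\in L^2$. Let $X_t$, $t\ge k_0$, be any finite nonnegative numbers
such that, for some constants $\brep,f_x\ge0$ and all $t>k_0$,
\begin{equation}
  M_t\le c_eX_{t-1}+\brep,\qquad
  X_t\le\rho_0X_{t-1}+\kappa_1(I_t+\brep)+\kappa_2Y_{t-1}+f_x .
  \label{eq:scalar}
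\end{equation}
Then~\eqref{eq:bounds} holds, with~\eqref{eq:consts}
and~\eqref{eq:stars} formed from these constants.
\end{lemma}
\begin{proof}
Choose $\alpha\in(0,1/4]$ so small that
$g_\alpha\triangleq(1+\gamma^{-1})^\alpha(1-2\alpha)^{-1/2}$ satisfies
$g_\alpha^2\rho_\star<1$. Note that
\[
  Y^\star=c_eZ^\star+f_y,\qquad Z^\star=\rho_0Z^\star+\kappa_\star Y^\star+f_x .
\]

\emph{Step 1 (window average).} Fix $k_1>k_0$, and let $E\ge0$ be the
least number with $[X]_k\le Z^\star+E\varpi_k^\alpha$ for
$k_0\le k\le k_1$. On this range, Lemma~\ref{lem:window} gives
\[
  [X_{\cdot-1}]_k\le Z^\star+g_\alpha(E+X_{k_0})\varpi_k^\alpha .
\]
Put $E'\triangleq c_eg_\alpha(E+X_{k_0})+C_0$. The first inequality
in~\eqref{eq:scalar} and Theorem~\ref{thm:reg} yield
\begin{equation}
  Y_k\le Y^\star+E'\varpi_k^\alpha,\qquad
  [I]_k+\brep\le\sqrt{1+h}\,(Y^\star+E'\varpi_k^\alpha).
  \label{eq:YI}
\end{equation}
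Hence $[Y_{\cdot-1}]_k\le Y^\star+g_\alpha E'\varpi_k^\alpha$. Applying
$[\cdot]_k$ to the second inequality in~\eqref{eq:scalar}, we get
\[
  [X]_k\le Z^\star+g_\alpha\bigl(\rho_0(E+X_{k_0})+\kappa_\star E'\bigr)\varpi_k^\alpha .
\]
By minimality,
$E\le g_\alpha^2\rho_\star(E+X_{k_0})+g_\alpha\kappa_\star C_0$. So $E$
and $E'$ are bounded independently of $k_1$. This proves the first two
bounds in~\eqref{eq:bounds}.

\emph{Step 2 (pointwise bound).} By~\eqref{eq:exc} and
$2\brep+\eta\le f_y$,
\[
  I_t+\brep\le c_eX_{t-1}+bY_{t-1}/\sqrt\mu+f_y .
\]
Put $\rho_1\triangleq\rho_0+\kappa_1c_e\le\rho_\star$.
Then~\eqref{eq:scalar} and~\eqref{eq:YI} give
$X_t-X^\star\le\rho_1(X_{t-1}-X^\star)+C'\varpi_{t-1}^\alpha$ for some
$C'$. Since $\varpi_{t-1}^\alpha\le g_\alpha\varpi_t^\alpha$ and
$g_\alpha\rho_1<1$, induction gives $X_t-X^\star\le C\varpi_t^\alpha$
for $C=\max\{X_{k_0},\,g_\alpha C'/(1-g_\alpha\rho_1)\}$.
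\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Let $\bn_t\triangleq\calM(x_{t-1};\ba_{t-1})-\calM(\hat x_{t-1};\ba_{t-1})$.
Then~\eqref{eq:split} holds with
\[
  \bm m_t=\bH_t(\bn_t+\bar\bzeta_{t-1}),\qquad
  \beps_t=\bH_t(\bzeta_{t-1}-\bar\bzeta_{t-1})+v_t,
\]
because $\beps_t$ is centered given $\calF_{t-1}$ and $\bH_t$.
By~\eqref{eq:model} and~\eqref{eq:filter},
\[
  \be_t=\bT_t\bigl(\bn_t-\bU(\hat x_{t-1})\bDelta_{t-1}\bigr)
  -\bT_t\bU(\hat x_{t-1})(\aalg_{t-1}-\hat\ba_{t-1})
  +\bT_t\bzeta_{t-1}-\bPi\bK_tv_t .
\]
Apply (C4) with $x=x_{t-1}$ and $\bc=\bDelta_{t-1}$, and take $L^2$
norms. Since
$\Ln{\bH_t(\bn_t-\bU(\hat x_{t-1})\bDelta_{t-1})}\le I_t+\brep$, we
obtain~\eqref{eq:scalar}.

All moments are finite by induction. Indeed, if $t>k_0$ and
$X_0,\ldots,X_{t-1}$ are finite, then $\by_1,\ldots,\by_t\in L^2$
by~\eqref{eq:C4a}. Then $Y_{t-1}$ and $I_t$ are finite
by~\eqref{eq:growth} and~\eqref{eq:exc}, and so is $X_t$.
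Lemma~\ref{lem:comp} now gives~\eqref{eq:bounds}, and the Euclidean
bound follows from~\eqref{eq:exc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sensing}]
(i) Here $\bT_t=(\bI-\bPi\bK_t)\bH_t$ and
$\norm{\bI-\bPi\bK_t}=\norm{\bT_t}$. Take $c_e=L_f$ and
$(\rho_0,\kappa_1,\kappa_2)=(0,\kappa_K,0)$.

(ii) Here $\bT_t=(\bI-k_g\bC_t)\bPi$. For $\calF_{t-1}$-measurable
$\bm u$,
\[
  |\bH_t\bm u|_t^2=\vartheta\norm{\bPi\bm u}^2,\qquad
  |\bT_t\bm u|_t^2=\bigl(1-\vartheta k_g(2-k_g)\bigr)\norm{\bPi\bm u}^2 .
\]
Take $c_e=\sqrt\vartheta L_f$, $\rho_0=\kappa_2=0$ and
$\kappa_1^2=(1-\vartheta k_g(2-k_g))/\vartheta$.

(iii) Take scalar nodes with $f_i(x)=L_fx$, $\ba_k=\mathbf0$,
$w_k\sim\mathcal N(\mathbf0,\bI)$ and an i.i.d.\ schedule. Condition on
the schedule. If node $i$ is unmeasured at times $k-j,\ldots,k$, then
$w_{i,k-j-1},\ldots,w_{i,k-1}$ are independent of the data and of
$x_{i,k-j-1}$. The variable $w_{i,k-j-1}$ thus adds $L_f^{2j}$ to the
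conditional variance of $x_{i,k}$. Hence every estimator has
$X_k^2\ge\sum_{j<k}(1-\vartheta)^{j+1}L_f^{2j}\to\infty$.
\end{proof}

%% ===============================================================
\section{Proof of Theorem~\ref{thm:second}}
\label{app:second}

Define the response of the linearized filter to the noise by
$\bxi_{k_0}=\mathbf0$ and
\begin{equation}
  \bxi_t=\bT_t^x(\bJ_{t-1}\bxi_{t-1}+w_{t-1})-\bK_t^xv_t,\qquad
  \bar\bxi_t\triangleq\E[\bxi_t\mid\calZ_t].
  \label{eq:xi}
\end{equation}

\begin{lemma}[Near-orthogonality to the data]
\label{lem:score}
Under Assumption~\ref{ass:gauss}, with $C$ depending only on $B$ and
$np$,
\[
  \sup_t\norm{\bxi_t}_{L^4}\le C\sigma,\qquad
  \limsup_t\Ln{\bar\bxi_t}\le C\sigma\limsup_t\Ln{\bJ_t-\partial F_t(x_t)} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1 (stability).} The standard forms of the Kalman update are
\[
  \bP_t^{-1}=(\bP_t^-)^{-1}+\bC_t^\top\bR_t^{-1}\bC_t,\qquad
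  \bK_t^x=\bP_t\bC_t^\top\bR_t^{-1},\qquad
  \bP_t=\bT_t^x\bP_t^-\bT_t^{x\top}+\bK_t^x\bR_t\bK_t^{x\top}.
\]
So $(B+B^3)^{-1}\bI\preceq\bP_t\preceq B\bI$ for $t\ge k_0$, and
$\bK_t^x$ and $\bT_t^x$ are bounded. For $t>k_0$ we have
$\bJ_{t-1}\bP_{t-1}\bJ_{t-1}^\top\preceq B^4\bQ$, and hence
\[
  \bT_t^x\bJ_{t-1}\bP_{t-1}(\bT_t^x\bJ_{t-1})^\top\preceq\varrho^2\bP_t,\qquad
  \varrho^2\triangleq(1+B^{-4})^{-1}<1 .
\]
Let $\bS_{t,j}\triangleq\bT_t^x\bJ_{t-1}\cdots\bT_{j+1}^x\bJ_j$, with
$\bS_{t,t}=\bI$. Iteration gives $\norm{\bS_{t,j}}\le C\varrho^{t-j}$
almost surely. The $L^4$ bound follows from
\[
  \bxi_t=\sum_{j=k_0+1}^t\bS_{t,j}(\bT_j^xw_{j-1}-\bK_j^xv_j).
\]

\emph{Step 2 (integration by parts).} Fix $k_0<j\le t$. Given $\calZ_t$
and all $x_i$ with $i\le t$, $i\ne j$, the density of $x_j$ is
proportional to $e^{-\mathcal E/\sigma^2}$, where
\[
  2\mathcal E(x_j)=\norm{x_j-F_{j-1}(x_{j-1})}_{\bQ^{-1}}^2
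  +\mathbf1_{j<t}\norm{x_{j+1}-F_j(x_j)}_{\bQ^{-1}}^2
  +\norm{z_j-\bC_jx_j}_{\bR_j^{-1}}^2 .
\]
This density is $C^1$ with Gaussian decay, and $\nabla\mathcal E$ grows
at most linearly. So its gradient integrates to zero. Therefore
\[
  \bm s_j\triangleq\nabla\mathcal E(x_j)=\bQ^{-1}w_{j-1}
  -\mathbf1_{j<t}\,\partial F_j(x_j)^\top\bQ^{-1}w_j-\bC_j^\top\bR_j^{-1}v_j
\]
satisfies $\E[\bm s_j\mid\calZ_t]=\mathbf0$.

\emph{Step 3 (combining the scores).} The matrices
$\bGamma_j\triangleq\bS_{t,j}\bP_j$ are $\calZ_t$-measurable, with norm
at most $C\varrho^{t-j}$. By (G2),
\[
  \bGamma_j\bC_j^\top\bR_j^{-1}=\bS_{t,j}\bK_j^x,\qquad
  \bGamma_j\bQ^{-1}=\bS_{t,j}\bT_j^x+\bGamma_{j-1}\bJ_{j-1}^\top\bQ^{-1}.
\]
Summing over $j$ gives the exact identity
\[
  \sum_{j=k_0+1}^t\bGamma_j\bm s_j=\bxi_t+\bGamma_{k_0}\bJ_{k_0}^\top\bQ^{-1}w_{k_0}
  +\sum_{j=k_0+1}^{t-1}\bGamma_j\bigl(\bJ_j-\partial F_j(x_j)\bigr)^\top\bQ^{-1}w_j .
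\]
The left side is centered given $\calZ_t$. Moreover, $w_j$ is
independent of the $\calF_j$-measurable matrix
$\bJ_j-\partial F_j(x_j)$. Using the deterministic bound on
$\norm{\bGamma_j}$, we conclude that
\[
  \Ln{\bar\bxi_t}\le C\sigma\varrho^{t-k_0}
  +C\sigma\sum_{j=k_0+1}^{t-1}\varrho^{t-j}\Ln{\bJ_j-\partial F_j(x_j)} .
\]
Letting $t\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Step 1 (first-order bound).} Under (G1),
$\bT_t=\bT_t^x\bPi$ and $\bPi\bzeta_t=F_t(x_t)-\ff(x_t;\ba_t)+w_t$.
Hence $\brep\le C\varepsilon_1$, $\sigma_\varepsilon\le C\sigma$ and
$f_x\le C(\sigma+\varepsilon_1+\eopt)$. Theorem~\ref{thm:loop} gives
\[
  \limsup_k\bigl(X_k+\Ln{\aalg_k-\ba_k}\bigr)\le C(\sigma+\epsilon).
\]
By (G3), $\limsup_t\Ln{\bJ_t-\partial F_t(x_t)}\le C(\sigma+\epsilon)$.
Lemma~\ref{lem:score} and $\sigma\le1$ then yield
\begin{equation}
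  \limsup_t\Ln{\bar\bxi_t}\le C(\sigma^2+\epsilon).
  \label{eq:xibar}
\end{equation}
Put $\br_t\triangleq\be_t-\bxi_t$ and
$\Lambda\triangleq\limsup_k(\Ln{\br_k}+\Ln{\aalg_k-\ba_k})$. We have
just shown that $\Lambda<\infty$.

\emph{Step 2 (the loop for the remainder).} For $t>k_0$, define
\begin{align*}
  \bn_t^\circ&\triangleq\ff(x_{t-1}-\bxi_{t-1};\ba_{t-1})-\ff(\hat x_{t-1};\ba_{t-1}),\\
  \bq_t&\triangleq F_{t-1}(x_{t-1})-\ff(x_{t-1}-\bxi_{t-1};\ba_{t-1})-\bJ_{t-1}\bxi_{t-1}.
\end{align*}
Then
$x_t-\ff(\hat x_{t-1};\ba_{t-1})=\bn_t^\circ+\bq_t+\bJ_{t-1}\bxi_{t-1}+w_{t-1}$.
Subtracting~\eqref{eq:xi} from
$\be_t=\bT_t^x(x_t-\ff(\hat x_{t-1};\aalg_{t-1}))-\bK_t^xv_t$ removes
both noises:
\[
  \br_t=\bT_t^x\bigl(\bn_t^\circ-\bPi\bU(\hat x_{t-1})\bDelta_{t-1}\bigr)
  +\bT_t^x\bigl(\bq_t-\bPi\bU(\hat x_{t-1})(\aalg_{t-1}-\hat\ba_{t-1})\bigr).
\]
The regression data admit a second splitting of the
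form~\eqref{eq:split}, namely
\[
  \bm m_t=\bC_t(\bn_t^\circ+\bq_t+\bJ_{t-1}\bar\bxi_{t-1}),\qquad
  \beps_t=\bC_t\bigl(\bJ_{t-1}(\bxi_{t-1}-\bar\bxi_{t-1})+w_{t-1}\bigr)+v_t .
\]
Indeed, $\bD_t$ and $\bJ_{t-1}$ are $\calZ_{t-1}$-measurable,
$\E[\beps_t\mid\calZ_{t-1}]=\mathbf0$, and $\Ln{\beps_t}\le C\sigma$.

Fix $k_0'\ge k_0$ and let
$\bar q\triangleq\sup_{t>k_0'}(\Ln{\bq_t}+\Ln{\bar\bxi_{t-1}})$, which is
finite by (G3) and Lemma~\ref{lem:score}. Apply (C4) at the
$\calF_{t-1}$-measurable point
$x=x_{t-1}-\bxi_{t-1}=\hat x_{t-1}+\br_{t-1}$. This shows that the
numbers $\Ln{\br_t}$ satisfy~\eqref{eq:scalar} for $t>k_0'$, with
$C\bar q$ in place of $\brep$ and $C(\bar q+\eopt)$ in place of $f_x$.
Starting from $k_0'$ instead of $k_0$ does not increase $h$ or $\beta$.
So Lemma~\ref{lem:comp} and~\eqref{eq:exc} give
$\Lambda\le C(\bar q+\epsilon)$. Let $k_0'\to\infty$ and
use~\eqref{eq:xibar}:
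\begin{equation}
  \Lambda\le C_1\bigl(\limsup_t\Ln{\bq_t}+\sigma^2+\epsilon\bigr),\qquad C_1\ge1 .
  \label{eq:Lambda}
\end{equation}

\emph{Step 3 (absorbing the Taylor remainder).} Put
$u_t\triangleq\norm{\br_t}+\norm{\aalg_t-\ba_t}$. On the segment from
$x_t-\bxi_t$ to $x_t$, (G3) gives
$\norm{\partial_x\ff(\cdot;\ba_t)-\bJ_t}\le B\min\{2,u_t+\norm{\bxi_t}\}$.
For every $\tau\in(0,1]$,
\[
  \min\{2,u_t+\norm{\bxi_t}\}\norm{\bxi_t}
  \le\sqrt{2u_t}\,\norm{\bxi_t}+\norm{\bxi_t}^2
  \le\tau u_t+\frac2\tau\norm{\bxi_t}^2 .
\]
By the mean value inequality and Lemma~\ref{lem:score},
\[
  \limsup_t\Ln{\bq_t}\le\varepsilon_1+B\tau\Lambda+C\sigma^2/\tau .
\]
Insert this into~\eqref{eq:Lambda} with $\tau=1/(2BC_1)$. Since
$\Lambda<\infty$, we obtain $\Lambda\le C(\sigma^2+\epsilon)$.

\emph{Step 4 (the Bayes filter).} We have
$\bar x_k-\hat x_k=\E[\br_k\mid\calZ_k]+\bar\bxi_k$. So Step 3
and~\eqref{eq:xibar} prove~\eqref{eq:second}. By orthogonality,
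\[
  \E\norm{x_k-\hat x_k}^2=\E\norm{x_k-\bar x_k}^2+\E\norm{\bar x_k-\hat x_k}^2 .
\]
Given $\calZ_k$ and $x_{k-1}$, the state $x_k$ has covariance
$\sigma^2(\bQ^{-1}+\bC_k^\top\bR_k^{-1}\bC_k)^{-1}$. Hence
$\E\norm{x_k-\bar x_k}^2\ge\sigma^2/(B+B^3)$, and~\eqref{eq:ratio}
follows.
\end{proof}

%% ===============================================================
\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
(i) Let $x_0=\mathbf0$ and
\[
  x_{1,t+1}=a(2+\cos x_{2,t})+w_{1,t},\qquad x_{2,t+1}=w_{2,t},\qquad z_t=x_t+v_t,
\]
with $a=1$, $\calA=[0,2]$ and $\bQ=\bR_t=\bI$. Use the exact model with
$\bPhi(x)=x$, and take $\gamma=1$, $\lambda_k=k^{-1/2}$ and
$\mu_0=\eopt=0$. Then $\mu=1$, $b=3$, $\delta=0$, $L_f=1$ and
$\kappa_K=1/2$. By Corollary~\ref{cor:sensing}(i),
$\rho_\star=\frac12\sqrt{1+9/k_0}<1$ for $k_0\ge4$.
Assumption~\ref{ass:gauss} holds with $\varepsilon_1=0$, so
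$\epsilon\to0$ as $k_0\to\infty$.

The second row of $\bJ_t$ vanishes, so $\bP_t^-$ is diagonal with second
entry $1$. Thus $\hat x_{2,t}=z_{2,t}/2$ for $t\ge1$. The variables
$\hat x_{2,t}$ and $x_{2,t}-\hat x_{2,t}$ are independent
$\mathcal N(0,\sigma^2/2)$, which gives
$\E[\cos x_{2,t}\mid\hat x_{2,t}]=e^{-\sigma^2/4}\cos\hat x_{2,t}$. The
pairs $(z_{1,t},\hat x_{2,t-1})$, $t\ge2$, are i.i.d. With
$G\sim\mathcal N(0,\sigma^2/2)$, the strong law yields
\[
  \hat a_k\to1-(1-e^{-\sigma^2/4})\frac{\E[(2+\cos G)\cos G]}{\E[(2+\cos G)^2]}
  =1-\frac{\sigma^2}{12}+O(\sigma^4).
\]

(ii) We use the standard two-point method~\cite[Ch.~2]{tsybakov2009}.
Let $m=\lceil(\sigma/\nu)^{2/3}\rceil\le2(\sigma/\nu)^{2/3}$, and split
time into intervals of length $2m$. On each interval, toss an
independent fair coin. On tails, keep $\ba_t$ at the center of $\calA$.
On heads, raise its first coordinate with slope $c_0\nu$ for $m$ steps
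and then lower it back. The height is $c_0m\nu\le2c_0$, so the sequence
is admissible for small $c_0\le1$.

Fix all coins but one. By the chain rule, the Kullback--Leibler
divergence between the two laws of the states and measurements is at
most
\[
  2m\,\frac{Bb_U^2(c_0m\nu)^2}{2\sigma^2}\le8Bb_U^2c_0^2\le\frac12
\]
for small $c_0$. By Pinsker's inequality, their total variation distance
is at most $1/2$. So, at the midpoint of the interval, any estimator
errs by at least $c_0m\nu/2$ with probability at least $1/4$, averaged
over the coins. By the reverse Fatou lemma, there is a fixed coin
sequence along which these probabilities have upper limit at least
$1/4$. For that sequence,
$\limsup_k\Ln{\tilde\ba_k-\ba_k}\ge c_0m\nu/4\ge c_0\sigma^{2/3}\nu^{1/3}/4$.
\end{proof}

%% ===============================================================
\section{Proof of Theorem~\ref{thm:kuramoto}}
\label{app:kuramoto}

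\begin{proof}
The estimates depend on the surrogate only through $\ff$. We may
therefore set the non-state rows of $\bU$ to zero and take
$b=b_U=K\sqrt{\bar p}$.

\emph{Step 1 (the filter).} Since $\bP_t^-\succeq q\bI$ and
$\bT_t^x=(\bI+\bP_t^-)^{-1}$, we have $\norm{\bT_t^x}\le1/(1+q)$,
$\norm{\bK_t^x}\le1$ and $\bP_t\preceq\bI$. Hence
Assumption~\ref{ass:gauss} holds with $\varepsilon_1=0$. Choose $K_0$ so
small that $L_f\le1+q/2$ on $\calA$, and put
$\bar\rho\triangleq(1+q/2)/(1+q)<1$. Whatever the topology estimates in
$\calA$ are,
\begin{equation}
  \norm{\be_t}\le\bar\rho\norm{\be_{t-1}}+K\sqrt{\bar p}\diam(\calA)
  +\norm{w_{t-1}}+\norm{v_t}.
  \label{eq:crude}
\end{equation}
In particular, (C5) holds.

\emph{Step 2 (excitation on a block).} By nonresonance and the
product-to-sum formula, for $j,j'\in\calI_i$,
\[
  \frac1m\sum_{l=0}^{m-1}\sin\bigl(\psi+l(\varphi_j-\varphi_i)\bigr)
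  \sin\bigl(\psi'+l(\varphi_{j'}-\varphi_i)\bigr)
\]
tends to $0$ if $j\ne j'$, and to $1/2$ if $j=j'$ and $\psi=\psi'$. The
convergence as $m\to\infty$ is uniform in $\psi,\psi'$. So there are $m$
and $\tau>0$, independent of $K$, such that
\[
  \max_{0\le l<m}\norm{\hat x_{t+l}-x_t-l\varphi}\le\tau
  \quad\Longrightarrow\quad
  \frac1m\sum_{l=1}^m\bD_{t+l}^\top\bD_{t+l}\succeq\frac{K^2}{4}\bI .
\]
Call the block $\{t+1,\ldots,t+m\}$ \emph{good} if the left side holds.
By~\eqref{eq:kuramoto} and~\eqref{eq:crude}, the maximum is at most
$\bar\rho^{\,t}\norm{\be_0}+C_2K+\Xi_t$. Here $C_2$ does not depend on
$K$, and $\Xi_t$ is a weighted sum of noise norms with
$\norm{\Xi_t}_{L^6}\le C\sigma$. Decrease $K_0$ so that
$C_2K_0\le\tau/3$. By Markov's inequality, the block fails to be good
with probability at most $C\sigma^6+o(1)$ as $t\to\infty$.

\emph{Step 3 (excitation of the window).} Require
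$\gamma_0^m\ge1/2$, and split $\{1,\ldots,k\}$ into blocks backwards
from $k$. Within a block the weights $\omega_{k,t}$ differ by a factor
of at most two. So a good block of total weight $\omega$ contributes at
least $(\omega K^2/8)\bI$ to $\bG_k$. Every fixed initial segment has
vanishing weight as $k\to\infty$. Hence the weight outside the good
blocks has expectation at most $C\sigma^6+o(1)$. By Markov's inequality
again,
\[
  \limsup_k\prob\bigl(\bG_k\not\succeq(K^2/16)\bI\bigr)\le2C\sigma^6 .
\]
Thus, for large $k_0$, (C3) holds with $\mu=K^2/16$ and
$\eta\le C\sigma^3$. In particular,
$\sqrt{\sigma\eta}+\eta\le C\sigma^2$.

\emph{Step 4 (the loop).} As $k_0\to\infty$,
$h\to16\bar p(1-\gamma)/\gamma$. Increase $\gamma_0<1$ so that
$\bar\rho^{\,2}(1+16\bar p(1-\gamma_0)/\gamma_0)<1$. By
Corollary~\ref{cor:sensing}(i), \eqref{eq:new} holds for large $k_0$,
with a margin independent of $\sigma$ and $\gamma$.
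Theorem~\ref{thm:second}, with $k_0\to\infty$, gives the stated bound.
Parts (i) and (ii) follow by substitution. For (ii), note that
$\sigma^2\le\sigma^{2/3}\nu^{1/3}$ when $\nu\ge\sigma^4$.
\end{proof}

\end{document}
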